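# Trading Graph Redundancy for Objective Redundancy in Resilient Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much objective redundancy is needed for Byzantine-resilient distributed optimization when no agent may listen to more than $\Delta$ others. It studies the resilient subgradient algorithm of Zhu, Lin, Velasquez and Liu with $n$ agents, at most $\beta$ of them Byzantine, in dimension $d$. The known sufficient level of redundancy is shown to be necessary on every resilient graph. Its minimum over graphs of degree at most $\Delta$ is of order $d\beta(1+n/\Delta^{1+1/(d\beta)})$, uniformly in all four parameters, and the leading constant is found for large networks as $d\beta\to\infty$. The least degree at which a graph can match the complete graph is asymptotically $((\beta+1)n^{d\beta})^{1/(d\beta+1)}$.

## 1 Introduction

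In distributed optimization, agents minimize the sum of their private objective functions by exchanging states with their neighbors [1]. A Byzantine agent [2] may send anything to anyone, so its objective function is effectively lost. Exact optimization is then possible only if the objective functions are redundant, in the sense that discarding a few of them does not change the minimizers [3]. Early algorithms built on this idea used a server or a complete graph [3, 4].

Zhu, Lin, Velasquez and Liu [5] dispensed with the complete graph. Their algorithm succeeds if the graph is $(\beta,d\beta)$-resilient and the objectives are $(n-\kappa)$-redundant. Here $\kappa$ is the least number of roots left after deleting $\beta$ vertices and then $d\beta$ incoming arcs at each remaining vertex. A related algorithm which also tolerates link attacks appears in [6]. The number $n-\kappa$ ties the two kinds of redundancy together, since a better graph permits less redundant objectives.

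Little is known about this relation. Its necessity is discussed in [5] only through a four-agent scalar example. Su and Vaidya [7] and Liu and Vaidya [8] prove necessary conditions of a similar form for scalar optimization and for set intersection, but with $\beta$ deleted arcs per vertex in place of $d\beta$. For vector consensus, the necessary and sufficient graph conditions of [9] do not coincide. Work on sparse robust graphs, such as [10], minimizes the number of edges needed for consensus and does not consider the number of roots.

This paper asks at what rate neighbors can be exchanged for objective redundancy, a question which appears not to have been raised. We first show that $n-\kappa$ is exactly the redundancy the algorithm needs, on every resilient graph and in every dimension (Theorem 1). We then minimize it over graphs of bounded degree, up to absolute constants in general (Theorem 2) and asymptotically exactly in high dimensions (Theorem 3). Last, we find the degree beyond which more neighbors bring no benefit (Theorem 4).

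The proofs draw on two earlier ideas. The first is the use of stretched point sets, in which each coordinate grows much faster than the one before, due to Bukh, Matoušek and Nivasch [11]. The usual obstruction to resilient vector averaging places $\beta$ agents at each vertex of a simplex [9, 12]. This works for one neighborhood, but overlapping neighborhoods may require incompatible placements. A stretched set serves all neighborhoods at once.

The second idea is that of an $s$-limited packing [13], a vertex set which meets every closed neighborhood in at most $s$ vertices. Gagarin and Zverovich [14] found packings of size $sn/(e\Delta^{1+1/s})$ by random selection. Balister, Bollobás and Gunderson [15] used projective spaces to show that this is asymptotically tight up to a factor $e$ for fixed $s$, and they obtained the sharp constant for $s>\log\Delta\log\log\Delta$. Our exponent comes from this work. Its examples do not settle our problem, because we need resilience at every network size and must exclude obstructions which are not packings. As a by-product, we close the factor-$e$ gap as $s\to\infty$ (Corollary 1).

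## 2 Problem Formulation

The agents are the vertices $\mathcal V=\{1,\dots,n\}$ of a directed graph $\mathbb G$. Agent $i$ receives information from its neighbor set $\mathcal N_i$, which excludes $i$. The *degree* of $\mathbb G$ is $\max_i|\mathcal N_i|$. An undirected edge stands for two opposite arcs.

Agent $i$ holds a convex function $f_i:\mathbb R^d\to\mathbb R$. At most $\beta\ge1$ agents in the whole network are Byzantine, which is the fault model used in the proofs of [5]. The other agents are called normal. They aim to agree on a point of $\mathcal X^*=\arg\min\sum_{i\in\mathcal V}f_i$.

### 2.1 Redundancy

The first two definitions follow [3, 5]. Throughout, $1\le r\le s$ are integers,
$$w=r+s+1\le 3s,$$
and $n\ge w$. In statements about algorithms, $r=\beta$ and $s=d\beta$.

**Definition 1.** The objective functions are *$k$-redundant* if $\arg\min\sum_{i\in\mathcal S}f_i$ is the same for all $\mathcal S\subset\mathcal V$ with $|\mathcal S|=n-k$.

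**Definition 2.** An *$(r,s)$-reduced graph* of $\mathbb G$ is obtained by deleting $r$ vertices and then at most $s$ incoming arcs at each remaining vertex. The graph $\mathbb G$ is *$(r,s)$-resilient* if every reduced graph has a root, that is, a vertex with directed paths to all others. In that case, $\kappa_{r,s}(\mathbb G)$ is the least number of roots of a reduced graph.

In [5], exactly $s$ arcs are deleted. This gives the same notions, since deleting arcs creates no roots. We will work with a reformulation in terms of partitions, as in [16].

**Definition 3.** A *trap* is a partition $(\mathcal S,\mathcal F,\mathcal U)$ of $\mathcal V$ such that $\mathcal S\neq\emptyset$, $|\mathcal F|=r$, and each vertex of $\mathcal S$ has at most $s$ neighbors in $\mathcal U$.

**Lemma 1.** *$\mathbb G$ is $(r,s)$-resilient if and only if no two traps with the same $\mathcal F$ have disjoint first parts. In that case, each vertex has at least $w$ neighbors, and*
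$$n-\kappa_{r,s}(\mathbb G)=r+\max\{|\mathcal U|:(\mathcal S,\mathcal F,\mathcal U)\text{ is a trap}\}\ \ge\ r+s .$$

**Proof of Lemma 1:** Fix $\mathcal F$. A nonempty set is the first part of a trap exactly when no arc enters it in some reduced graph on $\mathcal V\setminus\mathcal F$. Two disjoint such sets can be cut off in the same reduced graph. A directed graph has a root exactly when it has no two disjoint nonempty sets without entering arcs, and its roots then form the smallest nonempty set without entering arcs. This proves the criterion and the equality. The inequality holds because any $s$ vertices can serve as $\mathcal U$.

If $|\mathcal N_i|<w$, choose $\mathcal F\not\ni i$ so that $|\mathcal N_i\setminus\mathcal F|\le s$. Then $\{i\}$ and $\mathcal V\setminus(\mathcal F\cup\{i\})$ are disjoint first parts, so $\mathbb G$ is not resilient. ∎

Adding arcs can only destroy traps. It therefore preserves resilience and cannot increase $n-\kappa_{r,s}$. For $n>r+2s$, the complete graph attains the least possible value $r+s$. The quantity studied in this paper is
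$$K_{r,s}(n,\Delta)=\min\{\,n-\kappa_{r,s}(\mathbb G):\ \mathbb G\text{ is }(r,s)\text{-resilient, with }n\text{ vertices and degree at most }\Delta\,\}.$$

We bound the degree because it governs the work done by an agent. Bounding only the number of arcs allows a trivial solution: join $w$ hubs to all vertices in both directions. A trap with $|\mathcal U|>s$ could have no hub in $\mathcal S$, and then no other vertex either. This graph thus attains $r+s$ with fewer than $2wn$ arcs, but each hub processes the whole network.

## 3 Algorithm

For vectors $x_j\in\mathbb R^d$ indexed by a finite set $\mathcal A$, define the set of *safe points*
$$\Psi(x;\mathcal A)=\bigcap_{\mathcal B\subset\mathcal A,\ |\mathcal B|\le\beta}\operatorname{conv}\{x_j:j\in\mathcal A\setminus\mathcal B\}.$$
It is convex and grows with $\mathcal A$. It is nonempty when $|\mathcal A|=(d+1)\beta+1$ [5, Lemma 5]. Let $\mathcal A_{i1},\dots,\mathcal A_{ia_i}$ be all subsets of $\mathcal N_i$ of that size.

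**Algorithm [5]:** At time $t$, each normal agent $i$ chooses arbitrary points $y_{ij}(t)\in\Psi(x(t);\mathcal A_{ij})$, computed from the values it receives, and sets
$$v_i(t)=\frac1{1+a_i}\Big(x_i(t)+\sum_{j=1}^{a_i}y_{ij}(t)\Big),\tag{1}$$
$$x_i(t+1)=v_i(t)-\alpha(t)g_i(v_i(t)),\tag{2}$$
where $g_i(v)$ is any subgradient of $f_i$ at $v$. □

An *execution* is specified by the initial states, the Byzantine agents and their messages, and the choices left open above.

**Assumption 1.** $\mathcal X^*$ is bounded and has a nonempty interior.

**Assumption 2.** The subgradients of all $f_i$ have a common bound.

**Assumption 3.** $\alpha(t)$ is positive and nonincreasing, with $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$.

Theorem 1 of [5] states the following. Under these assumptions, if $\mathbb G$ is $(\beta,d\beta)$-resilient and the objectives are $(n-\kappa_{\beta,d\beta}(\mathbb G))$-redundant, then in every execution all normal states converge to one point of $\mathcal X^*$. Our first result is a converse.

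**Theorem 1.** *Let $\mathbb G$ be $(\beta,d\beta)$-resilient and let $0\le k<n-\kappa_{\beta,d\beta}(\mathbb G)$. Let the stepsizes satisfy Assumption 3, with $\alpha(t+1)/\alpha(t)$ nondecreasing. Then there are $k$-redundant objective functions satisfying Assumptions 1 and 2, and an execution in which all normal states converge to a point outside $\mathcal X^*$.*

The stepsize condition holds for $\alpha(t)=a/(t+1)^p$ with $a>0$ and $1/2<p\le1$. It follows that $K_{\beta,d\beta}(n,\Delta)$ is exactly the least redundancy for which the guarantee of [5] holds on some resilient graph of degree at most $\Delta$. We next determine its order.

**Theorem 2.** *For all $1\le r\le s$ and $r+2s\le\Delta\le n-1$,*
$$\frac{s}{23}\Big(1+\frac n{\Delta^{1+1/s}}\Big)\ \le\ K_{r,s}(n,\Delta)\ \le\ 1024\,s\Big(1+\frac n{\Delta^{1+1/s}}\Big).$$
*The upper bound holds for an explicit graph, which is undirected when $\Delta\ge32s$.*

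For a scalar problem with one Byzantine agent, the redundancy needed is thus of order $1+n/\Delta^2$. As the dimension grows, the exponent falls from $2$ toward $1$. If the degree stays bounded, the redundancy must grow linearly with $n$.

The constants in Theorem 2 are not optimized. In high dimensions, the true constant can be found.

**Theorem 3.** *Suppose that $1\le r\le s$, $s\to\infty$, $\Delta/s\to\infty$ and $n/\Delta^{1+1/s}\to\infty$. Let $\xi\in(0,1)$ solve $\xi e^{1-\xi}=\Delta^{-1/s}$. Then*
$$K_{r,s}(n,\Delta)=(1+o(1))\,\frac{\xi sn}{\Delta},$$
*and undirected graphs achieve this asymptotic value.*

The value is asymptotic to $sn/\Delta$ when $s\gg\log\Delta$, and to $sn/(e\Delta^{1+1/s})$ when $s\ll\log\Delta$. We now turn to the other end of the trade-off.

**Theorem 4.** *Fix $1\le r\le s$. As $n\to\infty$, the least $\Delta$ for which $K_{r,s}(n,\Delta)=r+s$ is*
$$(1+o(1))\big((r+1)n^s\big)^{1/(s+1)}.$$

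For example, when $d=\beta=1$, about $\sqrt{2n}$ neighbors are necessary and sufficient to match the complete graph. When $r=s=\beta$, the absence of traps with $|\mathcal U|>s$ is Condition A of [8]. That condition characterizes the graphs on which set intersection under $2\beta$-redundancy can be solved by agents that store only their current sets. Theorem 4 therefore gives the least degree for that problem as well.

The lower bounds in Theorems 2 and 3 cannot be avoided by choosing safe points more cleverly, or by using a graph which is not resilient. Call $\mathcal U$ a *packing* if $|\mathcal U\cap(\mathcal N_i\cup\{i\})|\le s$ for every $i$. Both lower bounds will be proved by finding a packing of the stated size in an arbitrary graph of degree at most $\Delta$, and the following proposition then applies.

**Proposition 1.** *Let $\mathcal U$ be a nonempty packing in any graph. Fix bounded positive stepsizes and $\lambda\in(0,1]$, and replace (1) by any rule of the form*
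$$v_i(t)=(1-\lambda_i(t))x_i(t)+\lambda_i(t)y_i(t),\qquad \lambda_i(t)\in[\lambda,1],\quad y_i(t)\in\Psi(x(t);\mathcal N_i\cup\{i\}).$$
*There are objective functions, satisfying Assumptions 1 and 2 and $k$-redundant for all $k<|\mathcal U|$, with the following property. In every execution with zero initial states and no Byzantine agents, all states stay bounded away from $\mathcal X^*$.*

Rule (1) has this form with $\lambda=1/2$. So do centerpoint and safe-kernel averaging [6, 12] with weights bounded below.

The proof of Theorem 3 also sharpens the bounds of [14, 15].

**Corollary 1.** *In the regime of Theorem 3, the minimum size of a largest $s$-limited packing, over undirected graphs with $n$ vertices and degree at most $\Delta$, is $(1+o(1))\xi sn/\Delta$.*

## 4 Analysis

We first prove the results on the algorithm and then those on graphs.

### 4.1 Safe Points

The following lemma uses the stretching device of [11].

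**Lemma 2.** *For all $m\ge0$ and $N\ge1$, there are $p_1,\dots,p_N\in\mathbb R^m$ such that $\Psi(p;\mathcal T)=\emptyset$ for every index set $\mathcal T$ with $|\mathcal T|\le(m+1)\beta$.*

**Proof of Lemma 2:** If $|\mathcal T|\le\beta$, the choice $\mathcal B=\mathcal T$ shows that the intersection is empty. This settles $m=0$.

Suppose $p_1,\dots,p_N\in\mathbb R^{m-1}$ have the property, and let $\delta$ be their diameter. Put $p_j'=(p_j,M^j)$ with $M>1$. Fix $\mathcal T$ with $\beta<|\mathcal T|\le(m+1)\beta$. Let $\mathcal B_0$ consist of its $\beta$ largest indices, and set $\mathcal T_0=\mathcal T\setminus\mathcal B_0$ and $j_0=\max\mathcal T_0$.

Suppose $(x,h)\in\Psi(p';\mathcal T)$. Deleting $\mathcal B_0$ shows that $h\le M^{j_0}$. Hence any convex combination of the $p'_j$ which equals $(x,h)$ puts total weight at most $1/M$ on $\mathcal B_0$. It follows that, for each $\mathcal B\subset\mathcal T_0$ with $|\mathcal B|\le\beta$, the set $\operatorname{conv}\{p_j:j\in\mathcal T_0\setminus\mathcal B\}$ is nonempty and within distance $\delta/M$ of $x$.

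If this occurred for arbitrarily large $M$, a limit point of the bounded points $x$ would belong to $\Psi(p;\mathcal T_0)$. That set is empty because $|\mathcal T_0|\le m\beta$. There are finitely many $\mathcal T$, so one large $M$ works for all of them. ∎

Given $\mathcal U\subset\mathcal V$ and $\epsilon>0$, take points $p_u\in\mathbb R^{d-1}$, $u\in\mathcal U$, from Lemma 2 and define
$$\zeta_u=(1,\epsilon p_u)\in\mathbb R^d.$$

**Lemma 3.** *Suppose that $x_u$ is a nonnegative multiple of $\zeta_u$ for each $u\in\mathcal U$, and that $x_j=0$ for $j\notin\mathcal U$. If $|\mathcal A\cap\mathcal U|\le d\beta$, then $\Psi(x;\mathcal A)\subset\{0\}$.*

**Proof of Lemma 3:** Let $\mathcal T=\mathcal A\cap\mathcal U$ and suppose $0\ne y\in\Psi(x;\mathcal A)$. For every $\mathcal B\subset\mathcal T$ with $|\mathcal B|\le\beta$, the vector $y$ is a nonnegative combination of the $\zeta_u$, $u\in\mathcal T\setminus\mathcal B$. Its first coordinate is therefore positive. Dividing by that coordinate gives a vector $(1,\epsilon p^*)$ with $p^*\in\Psi(p;\mathcal T)$, contrary to Lemma 2. ∎

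### 4.2 Necessity of Redundancy

To apply Lemma 3 at all times, we design objective functions whose subgradient steps return each agent of $\mathcal U$ to its own ray after averaging.

**Proof of Theorem 1:** By Lemma 1, there is a trap $(\mathcal S,\mathcal F,\mathcal U)$ with $|\mathcal S|=\kappa_{\beta,d\beta}(\mathbb G)$. The agents of $\mathcal F$ will be Byzantine and will always send $0$.

*Step 1: a configuration.* By Lemma 1, no nonempty $\mathcal W\subset\mathcal U$ is the first part of a trap with this $\mathcal F$. Some vertex of $\mathcal W$ thus has at least $s+1$ neighbors outside $\mathcal W\cup\mathcal F$. Removing such vertices one at a time orders $\mathcal U$ as $u_1,\dots,u_m$, where $u_j$ has at least $s+1$ neighbors in $\mathcal S\cup\{u_1,\dots,u_{j-1}\}$. Put
$$\eta=\min_i\frac1{1+a_i},\qquad h_j=1-(\eta/2)^j\quad(0\le j\le m),\qquad \gamma=\tfrac12(\eta/2)^m.$$
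Choose $\epsilon>0$ with $4\epsilon^2\max_u\|p_u\|^2<\eta\gamma$. Define $z_{u_j}=h_j\zeta_{u_j}$, and $z_i=0$ for $i\notin\mathcal U$. Apply (1) once to the configuration $z$, with any choice of safe points, and call the results $\bar z_i$. Lemma 3 gives $\bar z_i=0$ for $i\in\mathcal S$.

Consider $u=u_j$. One of its sets $\mathcal A_{ul}$ contains $s+1$ neighbors from $\mathcal S\cup\{u_1,\dots,u_{j-1}\}$. The corresponding safe point lies in the convex hull of their values, so its first coordinate is at most $h_{j-1}$. All terms averaged in (1) have first coordinate in $[0,1]$, and that of $z_u$ is $h_j\ge1/2$. Hence
$$\eta/2\ \le\ [\bar z_u]_1\ \le\ 1-\eta(1-h_{j-1})\ =\ h_j-(\eta/2)^j\ \le\ h_j-2\gamma,$$
where $[\cdot]_1$ denotes the first coordinate. In both $z_u$ and $\bar z_u$, the remaining coordinates form a vector of norm at most $\epsilon\max_v\|p_v\|$. Therefore, for every $\rho\in[1-\gamma,1]$,
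$$[\rho z_u-\bar z_u]_1\ge\gamma,\qquad \bar z_u^\top(\rho z_u-\bar z_u)\ge\frac{\eta\gamma}2-2\epsilon^2\max_v\|p_v\|^2>0.\tag{3}$$
In particular, $\bar z_u^\top z_u>0$.

*Step 2: the required subgradients.* Let $\rho(t)=\alpha(t+1)/\alpha(t)$. This nondecreasing sequence stays below $1$ because $\sum_t\alpha^2(t)<\infty$, and tends to $1$ because $\sum_t\alpha(t)=\infty$. Fix $t_0\ge1$ with $\rho(t_0)\ge1-\gamma$, and put
$$c(t)=\alpha(t+t_0),\qquad\theta(t)=\frac{c(t)}{\alpha(t)}=\rho(t)\cdots\rho(t+t_0-1).$$
Then $c(t)$ decreases strictly to $0$, and $\theta(t)\in(0,1]$ is nondecreasing. For $u\in\mathcal U$, define
$$g_{u,t}=-\theta(t)\big(\rho(t+t_0)z_u-\bar z_u\big),$$
so that
$$c(t)\bar z_u-\alpha(t)g_{u,t}=c(t+1)z_u.\tag{4}$$
These vectors are bounded, and $[g_{u,t}]_1\le-\theta(0)\gamma$ by (3). Also by (3), $-\bar z_u^\top g_{u,t}$ is a product of two positive nondecreasing sequences. Thus $\bar z_u^\top g_{u,t}$ is nonincreasing in $t$.

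*Step 3: the objective functions.* Let $\chi_u$ be a continuous function on $[0,c(0)]$ with slope $\bar z_u^\top g_{u,t}$ on each interval $(c(t+1),c(t))$. By Step 2 it is convex and Lipschitz. Add a constant so that $\chi_u\ge1$, and define
$$\phi_u(x)=\sup_{t\ge0}\big\{\chi_u(c(t))+g_{u,t}^\top(x-c(t)\bar z_u)\big\}.$$
This function is finite, convex and Lipschitz. Since $\chi_u$ is convex, the supremum at $x=c(t)\bar z_u$ is attained by the term with index $t$. At that point, $\phi_u\ge1$ and $g_{u,t}$ is a subgradient of $\phi_u$.

For $L>0$ we have $\phi_u(x+Le_1)\le\phi_u(x)-L\theta(0)\gamma$, where $e_1$ is the first unit vector. We can therefore choose $L>0$ so that every $\phi_u$ is nonpositive on the cube $\mathcal X=Le_1+[0,1]^d$. Next choose $\delta>0$ so that $\delta\operatorname{dist}(c(t)\bar z_u,\mathcal X)\le1$ for all $u$ and $t$. Set
$$f_i=\begin{cases}\max\{\phi_i,\ \delta\operatorname{dist}(\cdot,\mathcal X)\},&i\in\mathcal U,\\ \operatorname{dist}(\cdot,\mathcal X),&i\in\mathcal F,\\ 0,&i\in\mathcal S.\end{cases}$$
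Each $f_i$ with $i\notin\mathcal S$ is nonnegative and vanishes exactly on $\mathcal X$. Every sum of more than $|\mathcal S|$ of these functions thus has optimal set $\mathcal X$. Hence the objectives are $k$-redundant, $\mathcal X^*=\mathcal X$, and Assumptions 1 and 2 hold.

Moreover, $f_u\ge\phi_u$, with equality at the distinct points $c(t)\bar z_u$. We may therefore take $g_u(c(t)\bar z_u)=g_{u,t}$.

*Step 4: the execution.* Start the normal agents at $c(0)z_i$. Suppose their states at time $t$ are $c(t)z_i$. Safe points scale with the configuration, so the agents may choose $c(t)$ times the points chosen in Step 1. Then $v_i(t)=c(t)\bar z_i$. The agents of $\mathcal S$ stay at $0$, and (4) gives $x_u(t+1)=c(t+1)z_u$ for $u\in\mathcal U$. By induction, all normal states converge to $0\notin\mathcal X^*$. ∎

**Proof of Proposition 1:** Take $\epsilon=1$ and $R=\sup_t\alpha(t)/\lambda$. The function $\phi_u(x)=1+R\|\zeta_u\|^2-\zeta_u^\top x$ is at least $1$ on the segment from $0$ to $R\zeta_u$. Choose $L>R$ so that all $\phi_u$ are nonpositive on $\mathcal X=Le_1+[0,1]^d$. Choose $\delta>0$ so that $\delta\operatorname{dist}(\cdot,\mathcal X)<1$ on all the segments.

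Let $f_u=\max\{\phi_u,\delta\operatorname{dist}(\cdot,\mathcal X)\}$ for $u\in\mathcal U$, and $f_i=0$ otherwise. As above, $\mathcal X^*=\mathcal X$, and the assumptions and the redundancy hold. Each $f_u$ has gradient $-\zeta_u$ throughout its segment.

Suppose that each agent of $\mathcal U$ is on its segment and all others are at $0$, as is the case initially. Lemma 3 forces $y_i(t)=0$ for every $i$. The agents outside $\mathcal U$ thus stay at $0$. Agent $u\in\mathcal U$ moves to $c\zeta_u$ with $0\le c\le(1-\lambda)R+\alpha(t)\le R$. By induction, no first coordinate ever exceeds $R<L$. ∎

### 4.3 Lower Bounds

In a resilient graph, each vertex has at least $w$ neighbors, so at least $r+1$ vertices lie outside any packing $\mathcal U$. Taking $r$ of them as $\mathcal F$ gives a trap. Hence
$$n-\kappa_{r,s}(\mathbb G)\ge r+|\mathcal U|\qquad\text{for every packing }\mathcal U.\tag{5}$$
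The next lemma is the random selection argument of [14], with a Chernoff bound in place of a union bound.

**Lemma 4.** *Let $\Delta\ge s$ and $0<\nu\le1$. Every graph of degree at most $\Delta$ has a packing of size at least*
$$\frac{\nu sn}\Delta\Big(1-2\Delta(\nu e^{1-\nu})^s\Big).$$

**Proof of Lemma 4:** Select each vertex independently with probability $p=\nu s/\Delta$. Discard a selected vertex $j$ if some set $\mathcal N_i\cup\{i\}$ contains $j$ and at least $s$ other selected vertices. The vertices that remain form a packing.

There are at most $2n\Delta$ pairs $(i,j)$ with $j\in\mathcal N_i\cup\{i\}$. Each causes a discard with probability at most
$$p\Pr\big(\mathrm{Bin}(\Delta,p)\ge s\big)\le p(\nu e^{1-\nu})^s.$$
Taking expectations proves the lemma. ∎

### 4.4 Graph Construction

Assume $n>r+2s$. Let $\mathbb G_0$ consist of a complete graph on the first $r+2s+1$ vertices, called the core, with each later vertex listening to its $w$ predecessors. This is the standard way of growing a robust graph [17]. Its degree is $r+2s$.

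The graph $\mathbb G_0$ is $(r,s)$-resilient. Indeed, in any trap the smallest vertex of $\mathcal S$ lies in the core, since otherwise at least $s+1$ of its $w$ predecessors would lie in $\mathcal U$. The core thus has at most $s$ vertices in $\mathcal U$, and so $\mathcal S$ contains a strict majority of the core vertices outside $\mathcal F$. Two such majorities intersect, and Lemma 1 applies.

Call a family of subsets of $\mathcal V$ an *$\ell$-detector* if every set of more than $\ell$ vertices has at least $s+1$ vertices in some member. The next lemma turns a detector into a graph with no large trap.

**Lemma 5.** *Suppose an $\ell$-detector has at most $n/w$ members, each of size at most $D$, and each vertex belongs to at most $\mu$ members. Then there is an undirected $(r,s)$-resilient graph of degree at most $D+3s(\mu+3)$ with $n-\kappa_{r,s}\le r+\ell$.*

**Proof of Lemma 5:** Arrange $1,\dots,n$ on a cycle. Join any two vertices at cyclic distance at most $w$, and any two core vertices. This graph contains $\mathbb G_0$ and has degree at most $2w+r+2s\le9s$.

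Assign to the members $\mathcal Q$ of the detector pairwise disjoint intervals $\mathcal I_{\mathcal Q}$ of $w$ consecutive vertices. Join each vertex of $\mathcal I_{\mathcal Q}$ to each vertex of $\mathcal Q$ other than itself. This raises every degree by at most $D+w\mu$, and the graph remains resilient.

Suppose a trap has $|\mathcal U|>\ell$. Then $|\mathcal U\cap\mathcal Q|\ge s+1$ for some member $\mathcal Q$, so $\mathcal I_{\mathcal Q}$ is disjoint from $\mathcal S$. A vertex whose $w$ cyclic predecessors are all outside $\mathcal S$ has at least $w-r=s+1$ neighbors in $\mathcal U$, so it is also outside $\mathcal S$. Going around the cycle from $\mathcal I_{\mathcal Q}$ yields $\mathcal S=\emptyset$, a contradiction. ∎

We build detectors from the classical hyperplane covering; see [18].

**Lemma 6.** *Let $q$ be $1$ or a prime power. Any set of size at most $m$ has a family of at most $2q^{s+1}$ subsets, each of size at most $m/q+q^s$, such that any $s+1$ elements lie in a common member and each element lies in at most $2q^s$ members.*

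**Proof of Lemma 6:** For $q=1$, take the set itself. Otherwise, distribute its elements as evenly as possible over the points of $\mathbb F_q^{s+1}$, and take the preimages of the affine hyperplanes. There are $q+\dots+q^{s+1}$ hyperplanes, each with $q^s$ points. Each point lies on $1+\dots+q^s$ of them, and any $s+1$ points lie on a common one. ∎

**Proof of Theorem 2:** Lemma 4 with $\nu=\Delta^{-1/s}/(4e)$ gives a packing of size at least $sn/(8e\Delta^{1+1/s})$. Any $s$ vertices also form a packing. Since $1+8e<23$, the lower bound follows from (5).

For the upper bound, we use the inequality $(Cs)^{1/s}\le C$, valid for $C\ge2$. If $\Delta<32s$, then $\Delta^{1+1/s}\le1024s$. The claimed bound then exceeds $n$, so $\mathbb G_0$ suffices.

Now let $\Delta\ge32s$ and $D=\lfloor\Delta/2\rfloor\ge\Delta/3$. Let $q$ be the largest of $1,2,4,\dots$ such that
$$16sq^s\le D\qquad\text{and}\qquad qD\le n.$$
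Partition $\mathcal V$ into $\lceil n/(qD)\rceil\le2n/(qD)$ groups of size at most $qD$, and apply Lemma 6 to each group. By the pigeonhole principle, the resulting family is an $\ell$-detector with
$$\ell=s\lceil n/(qD)\rceil\le 2sn/(qD).$$
It has at most $4nq^s/D\le n/w$ members. Lemma 5 gives a graph with $n-\kappa_{r,s}\le r+\ell$ and degree at most
$$D+q^s+3s(2q^s+3)\le D+16sq^s\le\Delta.$$

By the maximality of $q$, either $2qD>n$ or $2q>(D/(16s))^{1/s}\ge\Delta^{1/s}/48$. In the first case $\ell\le4s$, and in the second $\ell\le576\,sn/\Delta^{1+1/s}$. Since $r\le s$, the upper bound follows. ∎

### 4.5 High Dimensions

Disjoint groups do not give the sharp constant, so we replace them by overlapping random sets. These sets are unions of classes, and the number of classes depends only on $s$. This keeps the union bound independent of $\Delta$.

**Lemma 7.** *Fix $0<\nu<1$ and $\delta>0$. There is an integer $J\ge2$ such that the following holds for all large $s$. With $N=s^2$, there are $M\le e^{\delta s}(\nu e^{1-\nu})^{-s}$ subsets of $\{1,\dots,N\}$, each of size at most $(1+\delta)\nu N/J$, such that every multiset of $Js$ elements of $\{1,\dots,N\}$ has at least $s+1$ elements, counted with multiplicity, in one of them.*

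**Proof of Lemma 7:** Put $p=\nu/J$ and $P=\Pr(\mathrm{Bin}(Js,p)=s+1)$. Stirling's formula gives
$$\lim_{s\to\infty}P^{1/s}=\nu\Big(\frac{J-\nu}{J-1}\Big)^{J-1},$$
which tends to $\nu e^{1-\nu}$ as $J\to\infty$. Fix $J$ so that $P\ge e^{-\delta s/2}(\nu e^{1-\nu})^s$ for all large $s$.

Choose a random subset which contains each element $a$ independently with probability $p$, and let $I_a$ be the indicator of this event. A multiset of size $Js$ with multiplicities $m_a$ has $X=\sum_am_aI_a$ elements in the subset, where $a$ ranges over the support of the multiset.

Take independent copies $I_{a,1},\dots,I_{a,m_a}$ of each $I_a$. Their total $Y$ has distribution $\mathrm{Bin}(Js,p)$. It is also the average, over all choices of $b(a)\in\{1,\dots,m_a\}$, of the sums $\sum_am_aI_{a,b(a)}$. Each of these sums is distributed as $X$. By convexity of $x\mapsto(x-s)_+=\max\{x-s,0\}$,
$$P\le\mathbb E(Y-s)_+\le\mathbb E(X-s)_+\le Js\Pr(X\ge s+1).$$

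Now choose $M=\lfloor e^{\delta s}(\nu e^{1-\nu})^{-s}\rfloor$ such subsets independently. The probability that some multiset has at most $s$ elements in each of them is at most $N^{Js}\exp(-MP/(Js))$. This tends to $0$ because $MP\ge e^{\delta s/2}/2$. By Hoeffding's inequality, the probability that some subset is too large is at most $M\exp(-2\delta^2p^2s^2)$, which also tends to $0$. ∎

**Proof of Theorem 3:** Note that $\Delta^{-1/s}/e\le\xi\le\Delta^{-1/s}$. Hence $\xi n/\Delta\to\infty$, and additive terms of order $s$ are negligible. Fix a small $\epsilon>0$.

For the lower bound, take $\nu=(1-\epsilon)\xi$ in Lemma 4. Since
$$\nu e^{1-\nu}\le\Delta^{-1/s}(1-\epsilon)e^{\epsilon}\le\Delta^{-1/s}e^{-\epsilon^2/2},$$
every graph of degree at most $\Delta$ has a packing of size at least $(1-\epsilon-o(1))\xi sn/\Delta$. Now apply (5).

For the upper bound, we may pass to a subsequence on which $\xi\to\xi_0\in[0,1]$. If $\xi_0=1$, partition $\mathcal V$ into $\lceil n/D\rceil$ sets of size at most $D=\Delta-12s$. Lemma 5 with $\mu=1$ gives $n-\kappa_{r,s}\le r+s\lceil n/D\rceil=(1+o(1))sn/\Delta$, as required.

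Suppose $\xi_0<1$, so that $\Delta$ grows at least exponentially in $s$. We choose a new constant $\nu$ and a sequence of integers $q$ as follows.

- If $\xi_0>0$, take $q=1$ and $\nu=(1+\epsilon)\xi_0$.
- If $\xi_0=0$, use the prime number theorem to take primes $q$ with $q\xi\to\epsilon/2$, and put $\nu=(1+\epsilon)\epsilon/2$.

For small $\epsilon$, in both cases $\nu<1$ and
$$\frac{\nu}{q\xi}\to1+\epsilon,\qquad\lim q\Delta^{-1/s}<\nu e^{1-\nu}.\tag{6}$$
In the first case the inequality holds because $xe^{1-x}$ increases on $[0,1]$. In the second it holds because $(1+\epsilon)e^{-\nu}>1$. By (6), we can apply Lemma 7 with a constant $\delta\le\epsilon$ so small that, for large $s$,
$$Mq^s\le\Delta e^{-\delta s}.\tag{7}$$

Partition $\mathcal V$ into $\lceil n/m\rceil$ groups of size at most
$$m=\Big\lfloor\frac{1-\epsilon}{1+\epsilon}\cdot\frac{Jq\Delta}{\nu}\Big\rfloor.$$
Since $m$ is of order $\Delta/\xi$, we have $N=o(m)$ and $m=o(n)$. Split each group as evenly as possible into $N$ classes. In each group, the $M$ subsets from Lemma 7 define $M$ unions of classes, each of size at most $(1-\epsilon+o(1))q\Delta$. Apply Lemma 6 to every such union.

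A set of more than $\ell=Js\lceil n/m\rceil$ vertices has $Js$ vertices in one group. It thus has $s+1$ vertices in one union, and hence in one member of the resulting family. The family is therefore an $\ell$-detector. By (7), it has the following properties for large $s$.

- The number of members is at most $2Mq^{s+1}\lceil n/m\rceil=O(ne^{-\delta s})$, which is less than $n/w$.
- Each member has size at most $(1-\epsilon+o(1))\Delta$.
- Each vertex lies in at most $2Mq^s=o(\Delta/s)$ members.

Lemma 5 now gives an undirected resilient graph of degree at most $\Delta$. By (6), it satisfies
$$n-\kappa_{r,s}\le r+\ell=(1+o(1))\frac{(1+\epsilon)^2}{1-\epsilon}\cdot\frac{\xi sn}\Delta.$$
Letting $\epsilon\to0$ completes the proof. ∎

**Proof of Corollary 1:** The preceding proof finds a packing of size at least $(1-o(1))\xi sn/\Delta$ in every graph of degree at most $\Delta$. By (5), every packing in the undirected graphs it constructs has size at most $(1+o(1))\xi sn/\Delta$. ∎

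### 4.6 Matching the Complete Graph

**Proof of Theorem 4:** Suppose $\mathbb G$ has degree at most $\Delta\le n-1$ and $n-\kappa_{r,s}(\mathbb G)=r+s$. Every set $\mathcal U$ of $s+1$ vertices must be contained in $\mathcal N_i$ for at least $r+1$ vertices $i$. Otherwise we could put all such $i$ in $\mathcal F$ and obtain a trap with $|\mathcal U|=s+1$. Therefore
$$n\binom\Delta{s+1}\ge(r+1)\binom n{s+1}.$$
Since $\binom\Delta{s+1}/\binom n{s+1}\le(\Delta/n)^{s+1}$, it follows that $\Delta^{s+1}\ge(r+1)n^s$.

For the construction, let $q$ be the largest prime with $(r+1)(1+q+\dots+q^{s+1})\le n$. By the prime number theorem, $n=(r+1+o(1))q^{s+1}$. Place $r+1$ vertices at each point of the $(s+1)$-dimensional projective space over $\mathbb F_q$. Spread the remaining $o(q^{s+1})$ vertices evenly over the $q$ points $(1:t:\dots:t^{s+1})$, $t\in\mathbb F_q$. A hyperplane contains at most $s+1$ of these points, so it carries $(r+1+o(1))q^s$ vertices in all.

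The bipartite graph which joins each hyperplane to the points not on it is regular. By Hall's theorem, there is a bijection $\pi$ from hyperplanes to points with $\pi(H)\notin H$. Let every vertex at $\pi(H)$ listen to all vertices placed on $H$.

Add the arcs of a graph from Theorem 2 with degree bound $\lfloor q^s/\log q\rfloor$. The union is resilient, and its degree is
$$(r+1+o(1))q^s=(1+o(1))\big((r+1)n^s\big)^{1/(s+1)}.$$
Every trap of the union is a trap of the added graph, so $|\mathcal U\cup\mathcal F|=O(\log^2q)$. In particular, $|\mathcal U\cup\mathcal F|\le q$ for large $n$.

Suppose a trap has $|\mathcal U|\ge s+1$. Call a hyperplane *heavy* if it carries at least $s+1$ vertices of $\mathcal U$. If $H$ is heavy, all vertices at $\pi(H)$ lie in $\mathcal U\cup\mathcal F$. Hence there are at most $q$ heavy hyperplanes.

No two vertices of $\mathcal U$ share a point. Otherwise some $s+1$ vertices of $\mathcal U$ would occupy at most $s$ points. At least $q+1$ hyperplanes pass through those points, and all of them would be heavy.

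Consequently, for each heavy $H$, at least $r$ of the vertices at $\pi(H)$ belong to $\mathcal F$. Since $|\mathcal F|=r\ge1$, at most one hyperplane is heavy.

On the other hand, any $s+1$ points lie on a hyperplane, so some $H$ is heavy. The point $\pi(H)$ carries more than $r$ vertices, so it carries a vertex $u\in\mathcal U$. A hyperplane through $u$ and $s$ other vertices of $\mathcal U$ is also heavy, and it differs from $H$ because $\pi(H)\notin H$. This is a contradiction. Every trap thus has $|\mathcal U|\le s$, and Lemma 1 gives $n-\kappa_{r,s}=r+s$. ∎

## 5 Concluding Remarks

This paper has determined the objective redundancy that the resilient subgradient algorithm needs on each resilient graph, and how far a designer can reduce it under a bound on the number of neighbors. The dimension enters both as a factor and through the exponent $1+1/(d\beta)$.

The results have the following limitations. First, the lower bounds concern algorithms based on safe-point averaging. Agents which know the topology and relay messages can emulate a complete graph on any $(2\beta+1)$-connected one [19], and the bounds do not apply to them. Second, the graphs of Theorem 3 come from a probabilistic argument, and those of Theorem 4 are directed. Last, for fixed $s$ and $1\ll\Delta\ll n^{s/(s+1)}$, we have found the order of $K_{r,s}(n,\Delta)$ but not its leading constant.

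## References

[1] A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 54(1):48–61, 2009.

[2] L. Lamport, R. Shostak, and M. Pease. The Byzantine generals problem. *ACM Transactions on Programming Languages and Systems*, 4(3):382–401, 1982.

[3] N. Gupta and N. H. Vaidya. Resilience in collaborative optimization: Redundant and independent cost functions. arXiv:2003.09675, 2020.

[4] N. Gupta, T. T. Doan, and N. H. Vaidya. Byzantine fault-tolerance in decentralized optimization under minimal redundancy. arXiv:2009.14763, 2020.

[5] J. Zhu, Y. Lin, A. Velasquez, and J. Liu. Resilient distributed optimization. arXiv:2209.13095, 2022.

[6] H. Chen, C. Wen, and X. Li. Resilient multi-dimensional consensus and distributed optimization against agent-based and denial-of-service attacks. arXiv:2510.06835, 2025.

[7] L. Su and N. H. Vaidya. Byzantine multi-agent optimization: Part II. arXiv:1507.01845, 2015.

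[8] S. Liu and N. H. Vaidya. Byzantine fault-tolerant distributed set intersection with redundancy. arXiv:2402.08809, 2024.

[9] N. H. Vaidya. Iterative Byzantine vector consensus in incomplete graphs. In *International Conference on Distributed Computing and Networking*, 2014.

[10] H. Lee and D. Panagou. Minimal construction of graphs with maximum robustness. arXiv:2507.00415, 2025.

[11] B. Bukh, J. Matoušek, and G. Nivasch. Lower bounds for weak epsilon-nets and stair-convexity. *Israel Journal of Mathematics*, 182, 2011.

[12] M. Shabbir, J. Li, W. Abbas, and X. Koutsoukos. Resilient distributed vector consensus using centerpoints. arXiv:2003.05497, 2020.

[13] R. Gallant, G. Gunther, B. Hartnell, and D. F. Rall. Limited packings in graphs. *Discrete Applied Mathematics*, 158:1357–1364, 2010.

[14] A. Gagarin and V. Zverovich. The probabilistic approach to limited packings in graphs. *Discrete Applied Mathematics*, 184:146–153, 2015.

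[15] P. N. Balister, B. Bollobás, and K. Gunderson. Limited packings of closed neighbourhoods in graphs. arXiv:1501.01833, 2015.

[16] N. H. Vaidya, L. Tseng, and G. Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. In *ACM Symposium on Principles of Distributed Computing*, 2012.

[17] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram. Resilient asymptotic consensus in robust networks. *IEEE Journal on Selected Areas in Communications*, 31(4):766–781, 2013.

[18] D. M. Gordon, G. Kuperberg, and O. Patashnik. New constructions for covering designs. *Journal of Combinatorial Designs*, 3(4):269–284, 1995.

[19] D. Dolev. The Byzantine generals strike again. *Journal of Algorithms*, 3(1):14–30, 1982.
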